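# Pareto-BD: A Delay-Exact Approximation Scheme for Timing-Driven Routing Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—A timing-driven routing tree is a rectilinear Steiner tree judged by its wirelength and its delay, the length of its longest source-to-sink path. For nets with $n$ pins, Chen, Yao and Yin approximate the Pareto frontier of these objectives within a factor $O(\sqrt{n/\log n})$. Shallow-light trees achieve constant factors, but improve one factor at the expense of the other. We give a deterministic algorithm, Pareto-BD, that runs in polynomial time for every fixed $\varepsilon>0$ and outputs $O(\varepsilon^{-1}\log\log n)$ trees. Every routing tree is matched by an output tree with no larger delay and at most $1+\varepsilon$ times its wirelength. The exponent of the running time is $(1/\varepsilon)^{O(1/\varepsilon)}$, so the result is theoretical. We also construct $\kappa$-smoothed nets, with $\kappa=10n$, whose frontier almost surely has at least $2^{(n-2)/3}$ points attained on the Hanan grid. This refutes the $O(n^3\kappa)$ bound stated by Chen, Yao and Yin.**

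## I. Introduction

A routing tree should use little wire and reach every sink quickly. Since these goals conflict, Chen, Yao and Yin [1] proposed computing the whole Pareto frontier of wirelength and delay. Their algorithm Pareto-KS approximates both objectives within $O(\sqrt{n/\log n})$ in time $\tilde O(n^2|S|^2)$, where $|S|$ is the size of the largest Pareto set it encounters [1, Theorem 4]. To control $|S|$, they appeal to a smoothed bound on the size of the frontier [1, Theorem 2].

We reduce the wirelength factor to $1+\varepsilon$ and the delay factor to exactly $1$, with no dependence on $|S|$. As in [1], delay means path length and the plane has no obstacles.

**Why exact delay?** A delay bound is usually a hard constraint, and a tree that slightly violates it need not have a cheap repair. If a long detour is lined with sinks, shortening it even a little can require a second wire alongside the first. An algorithm that allows delay slack avoids this difficulty, whereas ours has to resolve it.

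### A. Our Contributions

- We show that the frontier can remain exponential under smoothing with density $\kappa=10n$. Hence no bound polynomial in $n$ and $\kappa$ holds. The construction does not address constant $\kappa$. (Theorem 1, Section III)
- We give an approximation scheme for Steiner forests on a grid in which a constant number of vertices have exact path-length constraints. (Section IV)
- Our main result is a polynomial-time approximation scheme (PTAS) for the entire frontier that is exact in delay. In particular, for any feasible bound $D$ common to all sinks, it finds a tree of delay at most $D$ whose wirelength is within $1+\varepsilon$ of the minimum under that bound. (Theorem 2, Section V)

### B. Comparisons with Related Work

**Single-objective trees.** The rectilinear Steiner minimum tree problem is NP-hard [2] and has a PTAS [3], [4]. Lu and Ruan [5] give a PTAS for rectilinear Steiner arborescences, in which every source-to-sink path must be a shortest path.

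**Timing-driven routing trees.** Shallow-light constructions [6]–[9] already improve on the factor in [1], as Table I shows. For trees without Steiner points, Zhu [10] recently obtained wirelength and delay factors $(1+1/\alpha,1+\alpha)$. Le et al. [11] give bicriteria algorithms for per-sink stretch in the Euclidean plane. In planar graphs with independent costs and lengths, polylogarithmic cost factors are known with delay factor $1+\varepsilon$ [12], [13]. We know of no earlier PTAS for rectilinear Steiner trees under an arbitrary common delay bound that must be met exactly.

TABLE I. Factors within which every point of the frontier is approximated.

| Method | Wirelength | Delay |
|---|---|---|
| Pareto-KS [1] | $O(\sqrt{n/\log n})$ | $O(\sqrt{n/\log n})$ |
| [7] applied to the tree of [3], $\alpha>0$ | $(1+\varepsilon)(1+2/\alpha)$ | $1+\alpha$ |
| Steiner shallow-light trees [8], [9] | $O(\log(1/\varepsilon))$ | $1+\varepsilon$ |
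| Steiner shortest-path trees [8] | $O(\log n)$ | $1$ |
| **Pareto-BD**, fixed $\varepsilon$ | $1+\varepsilon$ | $1$ |

**Borrowed techniques.** Lemma 2 uses the rounding of Maßberg [14], and Lemma 3 adapts Mitchell's guillotine subdivisions [4]. Lemma 4 uses the tour splitting of shallow-light constructions [6]. Our averaging over scales is a form of Baker's shifting technique [15]. We prove the versions we need. The new ingredient is a decomposition by remaining delay budget, which produces independent subproblems with four entry points each and delays no sink beyond the bound (Lemmas 5–7).

## II. Preliminaries

**Notations.** We write $\|\cdot\|$ for the $\ell_1$ norm, $\mathrm{dist}_G$ for distance within $G$, and $a^+=\max\{a,0\}$.

The *Hanan grid* of a finite point set consists of the horizontal and vertical lines through its points, clipped to its bounding box. Any two crossing points of the grid are joined within it by an $\ell_1$-shortest path. A *mesh* is a closed rectangle between consecutive vertical lines and consecutive horizontal lines. If the bounding box has zero width or height, so do the meshes.

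**Problem formulation.** A net is a set $P$ of $n\ge2$ pins in the plane. One pin $r$ is the source and the others are sinks. Algorithms receive rational coordinates. A *routing tree* $T$ is a connected, acyclic, finite union of axis-parallel segments containing $P$. Its wirelength $w(T)$ is its total length, and its delay is $d(T)=\max_{p\in P}\mathrm{dist}_T(r,p)$. Both are at least $R=\max_{p\in P}\|p-r\|$. The *Pareto frontier* is the set of coordinatewise minimal pairs $(w(T),d(T))$.

Any connected finite union of axis-parallel segments containing $P$ contains a shortest-path tree from $r$ to the sinks. Our constructions may therefore use overlapping wires and cycles.

**Definition 1 (Cover):** A finite set $\mathcal S$ of routing trees is an *$\varepsilon$-cover* if, for every routing tree $T$, some $T'\in\mathcal S$ satisfies
$$d(T')\le d(T),\qquad w(T')\le(1+\varepsilon)\,w(T).$$

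This is a one-exact approximate Pareto set in the sense of Herzel et al. [16].

## III. Analysis of Exact and Approximate Frontiers

We first show that the exact frontier can be too large to list, even after smoothing. Following [1], a net is *$\kappa$-smoothed* if its coordinates are independent random variables on $[0,1]$ with densities at most $\kappa$.

**Theorem 1:** *For every $m\ge1$ and $n=3m+2$, there is a $10n$-smoothed net with $n$ pins whose frontier almost surely contains a line segment. Almost surely, at least $2^m$ distinct points of this segment are attained by trees on the Hanan grid of the net.*

*Proof:* We construct a net on which many trees minimize $2w+d$. Let $t=3m+1$, and let the pins be $p_i=(x_i,y_i)$ for $0\le i\le t$, with $r=p_0$. For $i\ge1$, put $\sigma_i=(-1)^{\lceil i/3\rceil-1}$. Sample the coordinates independently and uniformly from the intervals
$$y_i\in(10i,10i+1),\qquad x_0\in(1,2),\qquad x_i\in\begin{cases}(2,3)&\text{if }\sigma_i=1,\\(0,1)&\text{if }\sigma_i=-1.\end{cases}$$
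Scaling by $1/(10n)$ gives a $10n$-smoothed net. We work in the unscaled coordinates.

*A lower bound for all trees.* Fix a routing tree $T$. For $0\le i<t$, call the slab $y_i<y<y_{i+1}$ *simple* if some horizontal line in it meets $T$ in exactly one point $a_i$. In that case, let $u_i$ be the point of $[0,3]$ nearest to the abscissa of $a_i$. Otherwise let $u_i=x_0$. Also put $a_{-1}=p_0$, $a_t=p_t$, $u_{-1}=x_0$ and $u_t=x_t$. Define
$$f(u,v,x)=|u-v|+2\bigl(\max\{u,v,x\}-\min\{u,v,x\}\bigr).$$
We claim that
$$2w(T)+\mathrm{dist}_T(r,p_t)\ \ge\ 3(y_t-y_0)+\sum_{i=0}^t f(u_{i-1},u_i,x_i).\tag{1}$$

Every slab has height at least $9$, and a nonsimple slab contains vertical wire of length at least twice its height. Vertical segments thus contribute at least $3(y_t-y_0)$ to the left side, plus $18$ for each nonsimple slab. Since $f\le9$ on $[0,3]^3$, this surplus pays for the terms of all pins adjacent to a nonsimple slab.

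For any other pin $p_i$, consider the part of $T$ between the chosen lines on its two sides, using a half-plane if $i\in\{0,t\}$. This part is connected. It contains $a_{i-1}$, $a_i$ and $p_i$, and the path from $r$ to $p_t$ runs through it from $a_{i-1}$ to $a_i$. Its horizontal segments therefore contribute at least $f(u_{i-1},u_i,x_i)$. Different parts share no segment, which proves (1).

Let $\mu_i$ be the median of $u_{i-1},u_i,x_i$, so that $\mu_0=x_0$ and $\mu_t=x_t$. Then
$$f(u_{i-1},u_i,x_i)=3|u_{i-1}-\mu_i|+3|u_i-\mu_i|+2|x_i-\mu_i|.$$
Set $\alpha_0=3$ and $\alpha_i=\alpha_{i-1}-2\sigma_i$, and note that $|\alpha_i|\le3$. By the triangle inequality, the sum in (1) is at least
$$3\sum_{i=0}^{t-1}|\mu_{i+1}-\mu_i|+2\sum_{i=1}^{t-1}|x_i-\mu_i|\ \ge\ \sum_{i=0}^{t-1}\alpha_i(\mu_{i+1}-\mu_i)+2\sum_{i=1}^{t-1}\sigma_i(x_i-\mu_i).\tag{2}$$
On the right, $\mu_1,\dots,\mu_{t-1}$ cancel, leaving a value $\Lambda$ that depends only on the pins. Hence every tree satisfies $2w+d\ge3(y_t-y_0)+\Lambda$.

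*Trees attaining the bound.* For $1\le k\le m$, let $\xi_k$ be the one of $x_{3k-2},x_{3k-1},x_{3k}$ nearest to $x_0$. Choose any $\zeta_k$ in the closed interval between $x_0$ and $\xi_k$. Now set $\mu_0=x_0$, $\mu_t=x_t$ and $\mu_i=\zeta_{\lceil i/3\rceil}$ otherwise. Join each $(\mu_i,y_i)$ to $(\mu_{i+1},y_{i+1})$, going first vertically and then horizontally. Attach each $p_i$ to $(\mu_i,y_i)$ by a horizontal stub.

Stubs have length at most $3$, so the delay is attained at $p_t$. Thus $2w+d$ equals $3(y_t-y_0)$ plus the left side of (2). Each nonzero $x_i-\mu_i$ has sign $\sigma_i$. The difference $\mu_{i+1}-\mu_i$ is nonzero only when $3\mid i$, and then it has sign $\sigma_{i+1}=\alpha_i/3$. So (2) is an equality, and the tree minimizes $2w+d$. It is therefore Pareto-optimal, with delay
$$y_t-y_0+|x_t-x_0|+2\sum_{k=1}^m|\zeta_k-x_0|.$$

Varying the $\zeta_k$ traces a segment of the frontier. The choices $\zeta_k\in\{x_0,\xi_k\}$ give trees on the Hanan grid. Conditioned on $x_0$, the numbers $|\xi_k-x_0|$ are independent and have densities, so their $2^m$ subset sums are almost surely distinct. □

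*Remark 1:* For these nets, [1, Theorem 2] would give $O(n^4)$ points, so it is false as stated. The classical smoothed bounds [17] perturb one objective independently of the other, whereas here both depend on the same coordinates. The segment also shows that the Hanan grid does not carry the whole frontier, as Maßberg [14] observed for fixed topologies. A related argument, which combines a weighted sum of the objectives with a count of crossings, appears in Zhu's hardness proof for spanning trees [10].

Covers, in contrast, can be very small. The next lemma combines the logarithmic bound of [8] with the geometric bucketing of [18].

**Lemma 1:** *For $0<\varepsilon\le1$, every $\varepsilon$-cover contains a $3\varepsilon$-cover of size $O(\varepsilon^{-1}\log\log n)$. It can be extracted in time polynomial in $1/\varepsilon$ and the encoding length of the cover.*

*Proof:* Let $w^*$ be the minimum wirelength, and order the sinks along a walk of length at most $2w^*$. Pair consecutive points. Join each pair $p,p'$ to the coordinatewise median of $r,p,p'$, which lies on a shortest path between any two of the three. This costs at most $2w^*$ in total. Replacing each pair by its median does not lengthen the walk. After $\lceil\log_2 n\rceil$ rounds one point remains, and we join it to $r$. The resulting tree has delay $R$ and wirelength $O(w^*\log n)$.

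The cover therefore contains a tree $T_0$ with delay $R$ and wirelength $O(w^*\log n)$. Discard all longer trees, since $T_0$ dominates them. Group the rest by $\lfloor\log_{1+\varepsilon}(w(T_0)/w(T))\rfloor$, and keep a tree of least delay from each group. There are $O(\varepsilon^{-1}\log\log n)$ groups, and $(1+\varepsilon)^2\le1+3\varepsilon$. □

## IV. Building Blocks for Timing-Driven Routing

This section moves the problem to a grid of polynomial size and then treats the case of few path-length constraints. Fix an accuracy parameter $q\ge20$ divisible by $4$. Translate and scale the net so that $r=0$ and $R=N$, where $N=qn$.

### A. Rounding without increasing delay

A *box* $X$ is an axis-parallel rectangle with integer corners, possibly degenerate, viewed as a unit grid graph. A *network* $G$ in $X$ is a set of its edges, and $|G|$ is their number. Let $\partial X$ be the set of boundary edges of $X$, and let $\mathrm{per}(X)$ be twice the sum of its width and height.

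For a sink $p$, obtain $\bar p$ by rounding both coordinates toward zero, and put $\delta_p=\|p-\bar p\|<2$. Let $Z$ be the set of rounded sinks, and let $X_0$ be the bounding box of $Z\cup\{0\}$.

**Lemma 2:** *For every routing tree $T$, there is a network $G$ in $X_0$ with $|G|\le w(T)+20n$ and $\mathrm{dist}_G(0,\bar p)+\delta_p\le\mathrm{dist}_T(0,p)$ for every sink $p$.*

*Proof:* Prune branches without pins, and view $T$ as a graph on its pins and branch points. It has fewer than $2n$ vertices. Give each edge the $\ell_1$ distance between its ends, which increases no length.

We treat the two coordinates separately. For values $x_v$ on the vertices, let $L_x(v)$ be the sum of $|x_u-x_{u'}|$ over the edges $uu'$ of the path from $r$ to $v$.

First put $x'_v=\mathrm{sgn}(x_v)(|x_v|-1)^+$. Both $x'_v$ and $x_v-x'_v$ are nondecreasing functions of $x_v$, and both vanish at $r$. Hence
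$$L_x(v)=L_{x'}(v)+L_{x-x'}(v)\ge L_{x'}(v)+|x_v-x'_v|.$$

Next put $x''_r=0$. For a vertex $v$ with parent $u$, let $x''_v$ be $x'_v$ rounded to an integer in the direction of $x''_u$. Then $x''_v$ lies between $x''_u$ and $x'_v$, so
$$|x''_u-x''_v|+|x''_v-x'_v|\le|x''_u-x'_u|+|x'_u-x'_v|.$$
By induction, $L_{x''}(v)+|x''_v-x'_v|\le L_{x'}(v)$. Together with the first step, this gives $L_{x''}(v)+|x''_v-x_v|\le L_x(v)$.

For a sink $p$, the coordinate $\bar x_p$ lies between $x''_p$ and $x_p$. Indeed, if $x_p\ge0$ then $x''_p\le\lceil(x_p-1)^+\rceil\le\lfloor x_p\rfloor$, and the other case is symmetric. So we move every vertex to $(x''_v,y''_v)$ and join each moved sink to $\bar p$, obtaining the required distances.

Each vertex moves by at most $4$, so the total length grows by at most $8\cdot2n+4n=20n$. Finally, draw the edges as shortest grid paths and project them onto $X_0$. This increases no length. □

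For the recursion, it is convenient to track the delay that remains available. Fix demands $b:Z\to\{0,1,2\}$, which will account for the offsets $\delta_p$.

**Definition 2 (Task):** A *task* $I=(X,H,\beta)$ consists of a box $X\subseteq X_0$, a set $H$ of at most four vertices of $X$ called *hubs*, and values $\beta:H\to\{0,\dots,nN\}$. In a network $G$ in $X$, the *budget* of a vertex $v$ is
$$\rho_G(v)=\max_{h\in H}\bigl(\beta(h)-\mathrm{dist}_G(h,v)\bigr),$$
which is $-\infty$ if $v$ reaches no hub. The budget $\rho_G(e)$ of an edge is the smaller budget of its ends. The network *solves* $I$ if $\rho_G(z)\ge b(z)$ for all $z\in Z\cap X$.

A vertex $v$ of finite budget either is a hub with $\rho_G(v)=\beta(v)$, in which case we call it a *root*, or has a neighbor in $G$ of budget $\rho_G(v)+1$. Choosing such a neighbor as the parent of each nonroot gives the *budget forest* of $G$.

If $G$ solves $I$, we may keep only the sinks of this forest and their ancestors. The budgets of these vertices are unchanged and nonnegative. We call such a solution *tidy*. Every vertex counts as its own ancestor.

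### B. An approximation scheme for few constraints

Suppose we are given $(X,H,\beta)$, any number of *terminals* in $X$, and $k$ *targets* in $X$ with prescribed integer demands. Call a network *admissible* if it connects every terminal to a hub and gives every target a budget at least its demand.

**Lemma 3:** *In time $(nN)^{O(k+q)}$, one can find an admissible network of size at most $q/(q-2)$ times the minimum, or determine that none exists.*

*Proof:* We first make an optimal network $G$ recursively separable, and then search over such networks.

*Structure.* Maintain a partition of the vertices of $X$ into boxes called *windows*, starting from $X$ itself. A *cut* of a window is a horizontal or vertical line through it at a half-integer coordinate. Its *load* is the number of edges of $G$ within the window that cross it. Let $\Phi$ be the sum of $(\text{load}-q)^+$ over all cuts of all current windows. Initially $\Phi\le|G|$.

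Take a window with at least two vertices. A unit square on a cut $\gamma$ is *deep for* $\gamma$ if at least $q$ of the edges counted in the load lie on each side of its center. Let $a(\gamma)$ count the squares deep for $\gamma$. Let $a'(\gamma)$ count the squares on $\gamma$ that are deep for the perpendicular cut through them. Each square lies on one cut of each direction, so $\sum_\gamma a(\gamma)=\sum_\gamma a'(\gamma)$. Choose $\gamma$ with $a(\gamma)\le a'(\gamma)$. By symmetry, assume it is vertical.

If the load of $\gamma$ is at least $2q+k$, we modify $G$. The squares deep for $\gamma$ form a ladder between the $q$-th lowest and the $q$-th highest crossing edge, and $G$ contains at least $k+2$ of its rungs. For each target, fix a path from a hub that realizes its budget.

1. Add both rails of the ladder, and delete all rungs but one. This preserves connectivity.
2. For each fixed path that meets the ladder, add the rung at its first ladder vertex.

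Between its first and last ladder vertices, each fixed path can now follow an $\ell_1$-shortest route. The rest of the path uses no rung. Thus $G$ remains admissible, $|G|$ grows by at most $2a(\gamma)$, and the load of $\gamma$ drops below $2q+k$.

Whether or not $G$ was modified, split the window along $\gamma$. Ignoring the new rails, each horizontal cut splits into two cuts with loads $\lambda_1,\lambda_2$, and
$$(\lambda_1-q)^++(\lambda_2-q)^+\le(\lambda_1+\lambda_2-q)^+.$$
The gap equals $q$ for the $a'(\gamma)$ cuts with $\lambda_1,\lambda_2\ge q$. The rails raise $\Phi$ by at most $2a(\gamma)$, so $\Phi$ falls by at least $(q-2)a(\gamma)$.

Continue until all windows are single vertices. Since $\Phi\ge0$, the total growth of $G$ is at most $2/(q-2)$ times its original size. Edges crossing a chosen cut are never changed later. Hence at most $4(2q+k)$ edges of the final network leave any window formed in the process.

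*Dynamic program.* A *certificate* labels some vertices with integers in $[-(2N+1)^2,nN]$, and gives some of them one arc to a labelled grid neighbor, subject to three rules.

- The label increases by one along every arc.
- A labelled vertex with no outgoing arc is a hub $h$ with label at most $\beta(h)$.
- All terminals and targets are labelled, each target with at least its demand.

Following arcs always leads to a hub, so the arcs of a certificate form an admissible network. Conversely, the budget forest of the final $G$ is a certificate.

Index a table by a box $W\subseteq X$ and a list of at most $4(2q+k)$ arcs with exactly one end in $W$, together with the labels of their ends. The entry stores a choice of labels and outgoing arcs for the vertices of $W$ that obeys the rules and agrees with the list. Single vertices are handled directly. For a larger box, try every cut and every pair of entries for the two halves that agree with each other and with the list. Keep a combination with fewest arcs.

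The certificate of the final $G$ is among those represented. The entry for $X$ with the empty list therefore has the claimed size. There are $(nN)^{O(k+q)}$ entries and transitions. □

## V. An Approximation Scheme for the Pareto Frontier

**Theorem 2:** *For every $0<\varepsilon\le1/2$, a deterministic algorithm computes an $\varepsilon$-cover with $O(\varepsilon^{-1}\log\log n)$ trees for any net with $n$ pins. Its running time is $n^{(1/\varepsilon)^{O(1/\varepsilon)}}$ times a polynomial in the bit length of the input.*

The idea is to divide a task into small cells. Where a wire with a large budget passes through a cell, one constraint on that wire can replace the constraints of all sinks in the cell. The other cells are cut into smaller tasks, fed at their corners. Only a constant number of constraints remain, so Lemma 3 applies.

### A. The algorithm

The *level* of a task is the least integer $\ell\ge0$ such that both sides of its box are at most $q^\ell$. Put $K=q^{7q}$.

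**Definition 3 (Plan):** A *plan* for a task $I=(X,H,\beta)$ of level $\ell>q$ consists of:

- a *scale* $s=q^{\ell-j}$ with $1\le j\le q$;
- at most $K$ *subtasks*, whose boxes lie in $X$ and have sides at most $s$;
- at most $K$ vertices of $X$, called *anchors*.

A sink of $Z\cap X$ that lies in no subtask box is *free*. Every free sink must be within distance $2s$ of an anchor.

A *trunk* for the plan is a network in $X$ with the following properties, where budgets are measured from the hubs of $I$. It connects every free sink to a hub of $I$, gives every anchor budget at least $qs/2$, and gives every hub of every subtask a budget at least its prescribed value.

**Lemma 4:** *If a plan has a trunk $G$, then in time $(nN)^{O(K)}$ one can compute, from the plan alone, a network of size at most $(1+20/q)|G|+8s$ whose union with any solutions of the subtasks solves $I$.*

*Proof:* Apply Lemma 3 with the free sinks as terminals and at most $5K$ targets. It gives a trunk $G'$ with $|G'|\le q|G|/(q-2)$.

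At most four components of $G'$ contain hubs of $I$. Traverse them by walks of total length at most $2|G'|$. Split the walks into at most $8|G'|/(qs)+4$ pieces of length at most $qs/4$. In each piece that contains a free sink, join one such sink to its nearest anchor by a shortest path.

Every free sink now has budget at least $qs/2-2s-qs/4\ge2$. The other sinks are served through the hubs of their subtasks. The size is at most $(1+16/q)|G'|+8s$, and $(q+16)/(q-2)\le1+20/q$. □

**Algorithm Pareto-BD($P$)** (budget decomposition):

1. For every $D\in[0,nN]$ such that $D-\delta_p$ is an integer for some sink $p$, perform steps 2–4.
2. For $z\in Z$, set $b(z)=\max_{p:\bar p=z}\bigl(\lfloor D\rfloor-\lfloor D-\delta_p\rfloor\bigr)$.
3. Process all tasks in order of increasing level. Solve tasks of level at most $q$ optimally by exhaustive search. For any other task, try every plan whose subtasks have stored solutions. Combine these solutions with the network of Lemma 4, and store the smallest result, if there is one.
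4. Let $I_D$ be the task on $X_0$ with the single hub $0$ and $\beta(0)=\lfloor D\rfloor$. If it has a stored solution, join each $\bar p$ to $p$ and record a shortest-path tree of the result.
5. Thin the recorded trees by Lemma 1.

Grid distances are integers. Hence a network $G$ solves $I_D$ if and only if
$$\mathrm{dist}_G(0,\bar p)+\delta_p\le D\quad\text{for every sink }p.\tag{3}$$
The tree recorded for $D$ thus has delay at most $D$. It remains to bound its wirelength.

### B. Decomposing a solution by budget

A solution may enter a box at many points, all with different budgets. The next lemma replaces these entry points by the corners of the box, without lowering any budget.

**Lemma 5:** *Let $F$ be a tidy solution of a task on $X$. Let $G$ be a network in $X$ containing the Hanan grid of a vertex set $U$, and let $Y$ be a mesh of that grid. Suppose every vertex of $F$ in $Y$ has an ancestor $u\in U$ with $\rho_G(u)\ge\rho_F(u)$.*

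*Let $I_Y$ be the task on $Y$ whose hubs are the corners $c$ with $\rho_G(c)\ge0$, with values $\rho_G(c)$. Let $F_Y$ consist of $\partial Y$ and the edges of $F$ in $Y$. Then every vertex $v$ of $F$ in $Y$ has budget at least $\rho_F(v)$ in $F_Y$, measured from the hubs of $I_Y$. In particular, $F_Y$ solves $I_Y$.*

*Proof:* Let $v$ lie on the boundary of $Y$, and let $u\in U$ be the given ancestor. Neither coordinate of $u$ lies strictly inside the corresponding range of $Y$. Hence the point of $Y$ nearest to $u$ is a corner $c$, and $\|u-v\|=\|u-c\|+\|c-v\|$. The Hanan grid contains a shortest path from $u$ to $c$. Since $\rho_F(u)\ge\rho_F(v)+\|u-v\|$, we obtain
$$\rho_G(c)\ge\rho_F(u)-\|u-c\|\ge\rho_F(v)+\|c-v\|\ge0.$$
So $c$ is a hub of $I_Y$. The boundary $\partial Y$ contains a path of length $\|c-v\|$ from $c$ to $v$, which proves the claim for $v$.

If $v$ is interior, follow its parents. No point of $U$ is interior to $Y$, so this path reaches the boundary. The part up to its first boundary vertex belongs to $F_Y$, and the claim for $v$ follows from the claim for that vertex. □

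We now show that the cost of decomposing at scale $s$ can be charged to the edges whose budgets lie between $s$ and $qs$.

**Lemma 6:** *There is an absolute constant $C$ with the following property. Let $F$ be a tidy solution of a task of level $\ell>q$. Let $1\le j\le q$, $s=q^{\ell-j}$ and*
$$B=\{e\in F: s\le\rho_F(e)<qs\}.$$
*Then there is a plan of scale $s$, with a trunk $G$ and solutions $F_Y$ of its subtasks (indexed by their boxes $Y$), such that:*

*(a) $|G|+\sum_Y|F_Y|\le|F|+C(|B|+s)$ and $\sum_Y\mathrm{per}(Y)\le C(|B|+s)$.*

*(b) The sets $F_Y\setminus\partial Y$ are disjoint subsets of $F$, and none of their edges has a smaller budget in $F_Y$ than in $F$.*

*Proof:* Let $M=q^j$. Divide $X$ into at most $M^2$ closed *cells* with sides at most $s$, using lines at spacing $s$ from its lower-left corner.

In both cases below, the subtasks and their solutions come from Lemma 5, applied to meshes with disjoint interiors. This gives (b). We also use that the meshes of a Hanan grid have total perimeter at most twice its length.

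*Case 1: $|B|>M^2s$.* Let $G$ be the Hanan grid of the hubs and all cell corners. Then
$$|G|\le2(M+5)Ms\le3|B|.$$
Every vertex of $F$ descends from a root $h$, and $\rho_G(h)\ge\beta(h)=\rho_F(h)$. So Lemma 5 applies to all meshes, of which there are at most $(M+4)^2\le K$. They cover $X$, so no sink is free and no anchor is needed. The bound on $|G|$ gives (a).

*Case 2: $|B|\le M^2s$.* Call a cell *rich* if it contains a vertex of $F$ with budget at least $qs/2$, and choose one such vertex as its anchor. Call a cell *poor* if it contains a vertex of $F$ but is not rich.

The nonroot vertices of $F$ with budget in $[s,qs)$ correspond, through their parent edges, to the edges of $B$. Choose a residue $\theta$ modulo $s$ such that at most $|B|/s$ of them have budget congruent to $\theta$. Call these vertices, together with the roots, *relays*. The set $U$ of relays satisfies
$$|U|\le|B|/s+4\le M^2+4.$$

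Every vertex $v$ of $F$ in a poor cell has a relay ancestor within distance $2s$. To see this, take the least integer that is congruent to $\theta$ and at least $\max\{\rho_F(v),s\}$. It is smaller than $\rho_F(v)+2s$, and hence smaller than $qs$. Budgets rise by one at each step toward the root, so within $2s$ steps we reach this value or a root.

For a poor cell $Q$, let $U_Q$ be the set of relays within distance $2s$ of $Q$, which is nonempty. Let $\Gamma_Q$ be the Hanan grid of $U_Q$ and the corners of $Q$. Its bounding box has sides at most $5s$, so
$$|\Gamma_Q|\le10s(|U_Q|+2)\le30s|U_Q|.$$
A relay belongs to at most $36$ sets $U_Q$. Therefore
$$\sum_Q|\Gamma_Q|\le1080\,(|B|+4s).\tag{4}$$

Let $F^{\rm out}$ be the set of edges of $F$ contained in no poor cell, and put
$$G=F^{\rm out}\cup B\cup\bigcup_Q\Gamma_Q.$$
An edge of budget at least $qs$ lies in no poor cell, so $G$ contains every edge of $F$ of budget at least $s$. Hence every relay and every anchor has at least the same budget in $G$ as in $F$.

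Lemma 5 now applies to each mesh of $\Gamma_Q$ inside $Q$, for every poor cell $Q$. These meshes give the subtasks. They cover the poor cells, and their number is at most $M^2(M^2+5)^2\le K$.

A free sink lies in a rich cell, so it is within distance $2s$ of an anchor. To see that it is connected to a hub, follow its parents. This path uses edges of $F^{\rm out}$ until it reaches a root or the boundary of a poor cell $Q$. In the latter case, $\Gamma_Q$ connects it to a relay, and thus to a hub. So we have a plan, and $G$ is a trunk for it.

Finally, $F^{\rm out}$ is disjoint from every set $F_Y\setminus\partial Y$. Hence
$$|G|+\sum_Y|F_Y|\le|F|+|B|+3\sum_Q|\Gamma_Q|,\qquad\sum_Y\mathrm{per}(Y)\le2\sum_Q|\Gamma_Q|,$$
and (4) gives (a). □

### B. The approximation bound

At a single task, each edge belongs to $B$ for at most one of the $q$ choices of $j$. An edge may, however, pass through many levels of the recursion. We use a potential to bound all of its future charges.

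Define $\psi(i)=0$ for $i\le0$, and
$$\psi(i)=\frac1q\Bigl(1+\frac1q\Bigr)^{\min\{i,q\}-1}\qquad\text{for }1\le i\le\infty.$$
Then $\psi$ is nondecreasing, $\psi\le3/q$, and
$$\frac1q\sum_{j=1}^q\bigl(\mathbf 1[i=j]+\psi(i-j)\bigr)\le\psi(i).\tag{5}$$
For $1\le i\le q$, summing the geometric series shows that (5) is an equality. For all other $i$, it follows from monotonicity.

Let $F$ solve a task of level $\ell$. Give each edge $e\in F$ the *index* $i_e=\ell-\lfloor\log_q\rho_F(e)\rfloor$, with $i_e=\infty$ if $\rho_F(e)\le0$. Put $\Psi(F)=\sum_{e\in F}\psi(i_e)$. Let $C_1=4C+8$, and assume from now on that $q\ge3C_1$. In particular, $C_1\psi\le1$.

**Lemma 7:** *If $F$ solves a task $I$ with box $X$, then step 3 stores a solution of $I$, and its size $\mathrm{ALG}(I)$ satisfies*
$$\mathrm{ALG}(I)\le\Bigl(1+\frac{20}q\Bigr)|F|+C_1\Psi(F)+\frac{C_1}q\,\mathrm{per}(X).$$

*Proof:* We use induction on the level $\ell$. For $\ell\le q$, the stored solution is optimal. Let $\ell>q$. We may assume that $F$ is tidy, since tidying increases neither $|F|$ nor $\Psi(F)$.

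Fix $j$ and take the plan of Lemma 6. Its set $B$ consists exactly of the edges of index $j$. Its subtasks have level at most $\ell-j$. By (b), an edge $e\in F_Y\setminus\partial Y$ therefore has index at most $i_e-j$ in its subtask. Using $C_1\psi\le1$ for the boundary edges, we get
$$C_1\sum_Y\Psi(F_Y)\le C_1\sum_{e\in F}\psi(i_e-j)+\sum_Y\mathrm{per}(Y).$$

By induction all subtasks have stored solutions, so the algorithm tries this plan. Lemma 4, the induction hypothesis and (a) give
$$\begin{aligned}\mathrm{ALG}(I)&\le\Bigl(1+\frac{20}q\Bigr)\Bigl(|G|+\sum_Y|F_Y|\Bigr)+8s+C_1\sum_Y\Psi(F_Y)+\sum_Y\mathrm{per}(Y)\\&\le\Bigl(1+\frac{20}q\Bigr)|F|+C_1\sum_{e\in F}\psi(i_e-j)+(4C+8)(|B|+s)\\&=\Bigl(1+\frac{20}q\Bigr)|F|+C_1\sum_{e\in F}\bigl(\mathbf 1[i_e=j]+\psi(i_e-j)\bigr)+C_1q^{\ell-j}.\end{aligned}$$

Average this bound over $j=1,\dots,q$. By (5), the middle term averages to at most $C_1\Psi(F)$. Some side of $X$ exceeds $q^{\ell-1}$, so $\sum_jq^{\ell-j}\le2q^{\ell-1}\le\mathrm{per}(X)$, which bounds the last term. □

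*Proof of Theorem 2:* Let $T$ be any routing tree. Joining every sink to $r$ by a shortest path gives delay $N$ and wirelength at most $nN$. This tree dominates every longer one, so we may assume $d(T)\le w(T)\le nN$.

Let $F$ be the network given by Lemma 2, and put
$$D=\max_p\bigl(\mathrm{dist}_F(0,\bar p)+\delta_p\bigr)\le d(T).$$
Step 1 tries this value, and $F$ solves $I_D$ by (3). Since $F$ connects $Z\cup\{0\}$, we have $\mathrm{per}(X_0)\le2|F|$. Also $\Psi(F)\le3|F|/q$. By Lemma 7, a tree $T'$ is recorded for $D$, with $d(T')\le D\le d(T)$ and
$$w(T')\le\Bigl(1+\frac{20+5C_1}q\Bigr)\bigl(w(T)+20n\bigr)+2n.$$
As $w(T)\ge N=qn$, this is at most $(1+O(1/q))\,w(T)$. For a suitable $q=\Theta(1/\varepsilon)$, the recorded trees thus form an $(\varepsilon/3)$-cover. Step 5 turns it into an $\varepsilon$-cover of the stated size.

There are $(nN)^{O(1)}$ values of $D$ and $(nN)^{O(1)}$ tasks. A task of level at most $q$ has $2^{O(q^{2q})}$ networks. Any other task has $(nN)^{O(K)}$ plans, each processed in time $(nN)^{O(K)}$. With $N=qn$ and $K=q^{7q}$, the time bound follows. □

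*Remark 2:* The error in wirelength cannot be removed unless $\mathsf P=\mathsf{NP}$, because a $0$-cover contains a rectilinear Steiner minimum tree [2].

## VI. Conclusion

The exact frontier of wirelength and delay can be exponential on the Hanan grid, even under smoothing with density linear in $n$. Nevertheless, for every fixed $\varepsilon$, polynomial time suffices to find $O(\varepsilon^{-1}\log\log n)$ trees that approximate the whole frontier within $1+\varepsilon$ in wirelength and with no loss in delay.

We leave three questions open. The first is whether the exponent of the running time can be made independent of $\varepsilon$. The second is whether the scheme extends to a separate deadline for each sink, since Lemma 4 relies on a common bound. The third is the expected size of the Hanan-grid frontier for constant $\kappa$.
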